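\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}

\begin{document}

\begin{center}
{\large\bf ON THE LIMITS OF STEPWISE COMPARISON OF GAUSSIAN
QUADRATIC FORMS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\begin{quotation} \normalsize Let the distribution functions of two
positive definite Gaussian quadratic forms in $n$ variables be ordered
on an interval $(0,x)$, $x\leq\infty$. To derive this from Burnashev's
two-component lemma and volume bound, one may first have to multiply
the larger form by some factor. We show that the worst-case factor is
$(1+o(1))n/\ln n$. One more inequality, with three components, reduces
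it to at most $240$. For $x=\infty$, no fixed number of components
reduces it to $1$ in all dimensions.
\end{quotation}}

\vskip 0.7cm

All coefficient vectors below have positive components, and
$\xi,\xi_{1},\xi_{2},\ldots$ are independent standard normal variables.
With $\ba=(a_{1},\ldots,a_{n})$ we associate the functions
$$
\beta(t,\ba)=\PP\left(\sum_{i=1}^{n}a_{i}\xi_{i}^{2}<t\right),\qquad
W_{\ba}(s)=\prod_{i=1}^{n}(1+sa_{i}).
$$
For $0<x\leq\infty$ we write $\ba\succeq_{x}\bb$ if
\begin{equation}\label{main}
\beta(t,\ba)\leq\beta(t,\bb),\qquad 0<t<x,
\end{equation}
and we shorten $\succeq_{\infty}$ to $\succeq$. Our question is how far
the known sufficient conditions for \eqref{main} are from being
necessary.

A {\it monotone} vector is one with nonincreasing components.
Inequalities between vectors are componentwise, $z_{+}=\max\{z,0\}$, and
$\chi_{k}^{2}$ is a chi-square variable with $k$ degrees of freedom.

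\medskip
{\bf 1. Known comparison results}. Bakirov \cite{Bak} compared two
forms under a majorization condition in the range $t\geq2\sum b_{i}$.
Burnashev \cite{Bur}, motivated by signal detection, looked for
conditions that work for $t<\sum b_{i}$. He used two tools.

The first tool \cite[Lemma 1]{Bur} is that
$(c_{1},c_{2})\succeq(d_{1},d_{2})$ whenever
\begin{equation}\label{two}
\max\{c_{1},c_{2}\}\geq\max\{d_{1},d_{2}\},\qquad
c_{1}c_{2}\geq d_{1}d_{2}.
\end{equation}
Suppose that monotone vectors satisfy
\begin{equation}\label{logmaj}
\prod_{i=1}^{k}a_{i}\geq\prod_{i=1}^{k}b_{i},\qquad k=1,\ldots,n.
\end{equation}
Then finitely many changes of type \eqref{two} lead from $\ba$ to $\bb$:
decrease $a_{n}$ until the full products agree, and apply
\cite[Lemma 2.B.1]{MO} to the logarithms. So \eqref{logmaj} implies
$\ba\succeq\bb$. This is the standard criterion for weighted sums of
gamma variables; see \cite{Oka,BP,KK} and, for a general form,
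\cite{Yu11}. It is necessary when $n=2$ (cf.\
\cite[Proposition 1]{Yu17}). For every $n$ we have
\cite[Proposition 2]{Bur}
\begin{equation}\label{max}
\ba\succeq\bb\quad\Longrightarrow\quad\max_{i}a_{i}\geq\max_{i}b_{i}.
\end{equation}

The second tool \cite[Proposition 1]{Bur} compares volumes of
ellipsoids. It gives $\bc\succeq_{x}\bd$ if
\begin{equation}\label{vol}
\sum_{i=1}^{n}\ln\frac{c_{i}}{d_{i}}\geq xf,\qquad
f=\max_{i}\left(\frac{1}{d_{i}}-\frac{1}{c_{i}}\right)>0.
\end{equation}

Theorems 1 and 2 of \cite{Bur} combine these tools in particular ways,
and the best sequence of changes is left open there. We consider all
sequences at once.

Call a passage from $\bc$ to $\bd$ an {\it $r$-step} if the vectors
agree outside a set $J$ of at most $r$ indices and
$(c_{i})_{i\in J}\succeq(d_{i})_{i\in J}$. For instance, decreasing a
component is a $1$-step, and a transposition is a $2$-step. An
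{\it $(r,x)$-chain} is a finite sequence of passages, each of which is
an $r$-step or satisfies \eqref{vol}. For $x=\infty$ only $r$-steps can
occur. A chain from $C\ba$ to $\bb$ proves that
$\beta(t/C,\ba)\leq\beta(t,\bb)$ for $t<x$.

Let $\Lambda_{r}(n)$ be the infimum of the numbers $C$ with the
following property: whenever $0<x\leq\infty$ and $\ba\succeq_{x}\bb$ in
dimension $n$, some $(r,x)$-chain leads from $C\ba$ to $\bb$. Define
$\Lambda_{r}^{\infty}(n)$ in the same way with $x=\infty$ only. Clearly
$1\leq\Lambda_{r}^{\infty}(n)\leq\Lambda_{r}(n)$. Since $2$-steps are
exactly the changes \eqref{two}, the number $\Lambda_{2}(n)$ is the
worst-case loss of the method of \cite{Bur}.

We first extend \eqref{max} to all the products in \eqref{logmaj}, with
the best constants (Proposition 1). This gives $\Lambda_{2}^{\infty}(n)$
exactly. Then we prove that
$$
\Lambda_{2}(n)=(1+o(1))\frac{n}{\ln n},\qquad
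\Lambda_{3}(n)\leq240,\qquad
\sup_{n}\Lambda_{r}^{\infty}(n)\geq1+\frac{c_{0}}{r}\quad(r\geq3),
$$
where $c_{0}>0$ is an absolute constant (Theorems 1 and 2,
Proposition 2).

{\it Remark} 1. The procedures in Sections 3 and 4 of \cite{Bur} are
$(2,x)$-chains or limits of such chains, and it is these procedures that
we bound. The first formula given there for the index $k_{1}$ does not
always describe their outcome, and \cite[Corollary 1]{Bur}, which rests
on it, fails as stated. The vectors $\ba=(4,2,2)$ and $\bb=(4,4,1)$
satisfy its assumptions, but the two forms have means $8<9$. We do not
use that corollary.

We need one consequence of the S-inequality of Lata{\l}a and
Oleszkiewicz \cite{LO}. That inequality says that if a symmetric convex
set and a symmetric strip have equal Gaussian measure, then after a
dilation by a factor greater than $1$ the set has measure at least that
of the strip. Applied to an ellipsoid, it gives, for $A,x>0$,
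\begin{equation}\label{S}
\PP(A\xi^{2}<x)\leq\beta(x,\bb)\quad\Longrightarrow\quad
\PP(A\xi^{2}<t)\leq\beta(t,\bb),\quad t\geq x.
\end{equation}

\medskip
{\bf 2. Sharp necessary conditions}. For $n\geq2$ and $1\leq k\leq n$
put
\begin{equation}\label{defM}
\gamma_{k}=\frac{2^{-k/2}}{\Gamma(k/2+1)},\qquad
M(n,k)=\inf_{x>0}\left[\frac{\gamma_{k}x^{k/2}}
{\gamma_{1}\EE(x-\chi_{n-1}^{2})_{+}^{1/2}}\right]^{2}.
\end{equation}
Here $\gamma_{k}x^{k/2}$ is $(2\pi)^{-k/2}$ times the volume of the ball
$|y|^{2}<x$ in $\mathbb{R}^{k}$.

P r o p o s i t i o n \,1. {\it If $\ba,\bb$ are monotone vectors of
dimension $n\geq2$ and $\ba\succeq\bb$, then
\begin{equation}\label{nec}
\prod_{i=1}^{k}b_{i}\leq M(n,k)\prod_{i=1}^{k}a_{i},\qquad k=1,\ldots,n.
\end{equation}
None of the constants $M(n,k)$ can be decreased. Moreover,
$M(n,1)=M(n,n)=1$.}

P r o o f. By scaling we may assume $a_{k}=1$. We have
$$
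\beta(x,\ba)\prod_{i\leq k}a_{i}^{1/2}=(2\pi)^{-k/2}
\int_{\mathbb{R}^{k}}e^{-\sum_{i\leq k}y_{i}^{2}/(2a_{i})}\,
\PP\Big(\sum_{i>k}a_{i}\xi_{i}^{2}<x-|y|^{2}\Big)dy.
$$
The right side increases in $a_{i}$ for $i\leq k$ and decreases in
$a_{i}$ for $i>k$. So it does not increase when $a_{2},\ldots,a_{n}$ are
replaced by $1$. With $F$ the distribution function of
$\chi_{n-1}^{2}$, this yields
$$
\beta(x,\ba)\prod_{i\leq k}a_{i}^{1/2}\geq
\int_{0}^{x}e^{-t/(2a_{1})}F(x-t)\,d(\gamma_{1}t^{1/2})=
\int_{0}^{x}e^{-t/(2a_{1})}\rho(t)\,d\nu(t),
$$
where $\nu(t)=\gamma_{k}t^{k/2}$ and
$\rho(t)=\gamma_{1}(k\gamma_{k})^{-1}t^{(1-k)/2}F(x-t)$. By \eqref{max},
$b_{i}\leq a_{1}$ for all $i$. Hence the same formula for $\bb$ gives
$$
\beta(x,\bb)\prod_{i\leq k}b_{i}^{1/2}\leq
\int_{0}^{x}e^{-t/(2a_{1})}\,d\nu(t).
$$
Both $\rho(t)$ and $e^{-t/(2a_{1})}$ are nonincreasing. From
$\beta(x,\ba)\leq\beta(x,\bb)$ and Chebyshev's integral inequality we
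obtain
$$
\prod_{i\leq k}\left(\frac{b_{i}}{a_{i}}\right)^{1/2}\leq
\frac{\int_{0}^{x}e^{-t/(2a_{1})}d\nu}
{\int_{0}^{x}e^{-t/(2a_{1})}\rho\,d\nu}\leq
\frac{\int_{0}^{x}d\nu}{\int_{0}^{x}\rho\,d\nu}=
\frac{\gamma_{k}x^{k/2}}{\gamma_{1}\EE(x-\chi_{n-1}^{2})_{+}^{1/2}}.
$$
This proves \eqref{nec}. Taking $\ba=\bb$ shows that $M(n,k)\geq1$. The
last ratio tends to $1$ as $x\to\infty$ if $k=1$, and as $x\to0$ if
$k=n$. This settles those two cases.

Now let $1<k<n$ and $0<\mu<M=M(n,k)$. Consider the vectors
\begin{equation}\label{ex}
\ba=(A,1,\ldots,1),\qquad
\bb=(\underbrace{B,\ldots,B}_{k},\varepsilon,\ldots,\varepsilon),\qquad
A=B^{k}/\mu.
\end{equation}
The ratio of their $k$th products is $\mu$. So it is enough to show that
$\ba\succeq\bb$ for every large $B$ and a suitable
$\varepsilon=\varepsilon(B)\leq1$. Put $\eta=\ln(M/\mu)>0$.

Since $k\geq2$, we have $A/B\to\infty$ as $B\to\infty$. Thus for large
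$B$ and all $\varepsilon\leq1$,
$$
\PP(A\xi^{2}<\eta B)\leq\PP(\chi_{n}^{2}<\eta)\leq\beta(\eta B,\bb).
$$
Fix such a $B$. By \eqref{S},
$\beta(t,\ba)\leq\PP(A\xi^{2}<t)\leq\beta(t,\bb)$ for $t\geq\eta B$.

Next choose $\varepsilon_{0}\leq1$ with $\mu\varepsilon_{0}^{n-k}<1$.
For $\varepsilon=\varepsilon_{0}$, condition \eqref{vol} gives
$\ba\succeq_{x_{0}}\bb$ with some $x_{0}>0$. This remains true for all
$\varepsilon\leq\varepsilon_{0}$.

Finally, for $x_{0}\leq t\leq\eta B$, definition \eqref{defM} gives
$$
\beta(t,\ba)\leq\frac{\gamma_{1}\EE(t-\chi_{n-1}^{2})_{+}^{1/2}}{A^{1/2}}
\leq e^{-\eta/2}\gamma_{k}(t/B)^{k/2}<\PP(B\chi_{k}^{2}<t).
$$
As $\varepsilon\to0$, the function $\beta(t,\bb)$ tends to the last
probability uniformly in $t$. Hence for small $\varepsilon$ the required
inequality holds on this compact interval too. $\quad\blacktriangle$

L e m m a \,1. {\it Let $M_{n}=\max_{k}M(n,k)^{1/k}$. Then
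$M_{n}=(1+o(1))n/\ln n$ as $n\to\infty$.}

P r o o f. Integrate the inequality
$M(n,k)^{1/2}\gamma_{1}\EE(x-\chi_{n-1}^{2})_{+}^{1/2}\leq
\gamma_{k}x^{k/2}$ against $\frac{s}{2}e^{-sx/2}dx$. The result is
$M(n,k)\leq(1+s)^{n-1}s^{1-k}$. With $s=k/n$ we get
$$
M(n,k)^{1/k}\leq e\,(n/k)^{1-1/k}\leq
\min\left\{en^{1-1/k},\ k^{1/k}\frac{n}{\ln n}\right\},
$$
because $n^{-1/k}/k\leq1/(e\ln n)$. The first term is $o(n/\ln n)$ for
$k\leq\sqrt{\ln n}$. The second is $(1+o(1))n/\ln n$ for larger $k$.

For the lower bound let $k=2j+1<n$. We have
$(x-y)_{+}^{1/2}\leq x^{k/2}y^{-j}$ for $x,y>0$, and
$$
\EE(\chi_{n-1}^{2})^{-j}=\prod_{l=1}^{j}\frac{1}{n-1-2l}\leq(n-k)^{-j},
\qquad
\frac{\gamma_{1}}{\gamma_{k}}=1\cdot3\cdots k\leq\sqrt{(k+1)!}\,.
$$
Hence $M(n,k)\geq(n-k)^{k-1}/(k+1)!$. Take $k=\ln n+O(1)$ and apply
Stirling's formula. $\quad\blacktriangle$

\medskip
{\bf 3. Steps with two components}. To treat finite $x$ we need two
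lemmas. The first describes the effect of one large component. Its
part 1) is the three-component inequality used in Section 4.

L e m m a \,2. 1) {\it If $0<2z<v\leq u$ and $A\geq5(u+z)$, then}
\begin{equation}\label{three}
(A,u,v)\succeq(A,u+z,v-2z).
\end{equation}

2) {\it Let $0<q<1$ and $a_{i}\leq qA$ for $i\geq2$. Put
$\sigma=2(1-q)^{-1}\sum_{i\geq2}a_{i}$. Then for all $x$}
$$
\beta(x,(A,a_{2},\ldots,a_{n}))\geq\PP(A\xi^{2}<x-\sigma).
$$

P r o o f. Let $p_{u}$, $e_{u}$ and $p$ be the densities of $u\xi^{2}$,
$u\chi_{2}^{2}$ and $\sum c_{i}\xi_{i}^{2}$. The derivative of
$\PP(u\xi^{2}<x)$ in $u$ is $-xp_{u}(x)/u=-(p_{u}*e_{u})(x)$. This gives
the well-known formula (cf.\ \cite{SB})
\begin{equation}\label{der}
\partial\beta(x,\bc)/\partial c_{i}=-(p*e_{c_{i}})(x).
\end{equation}
For $u<A$ and $y=x(u^{-1}-A^{-1})/2$, the bound $ye^{-yt}\leq1/(et)$
yields
$$
\begin{gathered}
\left(1-\frac{u}{A}\right)\frac{(p_{A}*e_{u})(x)}{p_{A}(x)}=
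\int_{0}^{1}\frac{ye^{-yt}}{\sqrt{1-t}}\,dt\leq\\
\leq1+\frac{1}{e}\int_{0}^{1}\left(\frac{1}{\sqrt{1-t}}-1\right)
\frac{dt}{t}=1+\frac{2\ln2}{e}<\frac{8}{5}.
\end{gathered}
$$
Convolution preserves this inequality. So if $A$ is a component of
$\bc$, then
\begin{equation}\label{key}
p*e_{u}\leq\frac{8}{5(1-u/A)}\,p,\qquad u<A.
\end{equation}

1) Let $\bc=(A,u',v')$, where $u'=u+\tau$, $v'=v-2\tau$ and
$0\leq\tau\leq z$. By \eqref{key}, $p*e_{u'}\leq2p$. Laplace transforms
show that
$$
e_{u'}=\frac{v'}{u'}\,e_{v'}+\left(1-\frac{v'}{u'}\right)e_{u'}*e_{v'}.
$$
As $v'\leq u'$, it follows that $p*e_{u'}\leq2\,p*e_{v'}$. By
\eqref{der}, $\beta(x,\bc)$ is nondecreasing in $\tau$.

2) We may assume $x>\sigma$. By \eqref{der} and \eqref{key}, the
function
$$
\tau\mapsto\beta(x-\sigma+\tau\sigma,(A,\tau a_{2},\ldots,\tau a_{n})),
\qquad0<\tau\leq1,
$$
has derivative $\sigma p-\sum_{i\geq2}a_{i}\,p*e_{\tau a_{i}}\geq0$.
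Compare $\tau=1$ with $\tau\to0$. $\quad\blacktriangle$

The next lemma shows that a single use of \eqref{vol} reduces a finite
interval to the whole half-line, at the cost of a bounded factor.

L e m m a \,3. {\it For all $r\geq2$, $n\geq1$ and $\lambda>1$,}
$$
\Lambda_{r}(n)\leq\lambda^{3}\max\left\{\Lambda_{r}^{\infty}(n),\
\frac{2}{(\lambda-1)^{2}\ln\lambda}\right\}.
$$

P r o o f. Let $C$ exceed the right side. Let $\ba\succeq_{x}\bb$, where
$x<\infty$ and $\ba$ is monotone. Put $\delta=(1-1/\lambda)^{2}/2$, so
that $\delta\ln\lambda\geq\lambda/C$. Define $\ba'$ by
$$
a_{1}'=a_{1}\prod_{i\geq2}(1+\tau a_{i}),\qquad
a_{i}'=\frac{a_{i}}{1+\tau a_{i}},\quad i\geq2,
$$
where $\tau\geq0$ is the least number for which
$\sum_{i\geq2}a_{i}'\leq\delta x$.

We first show that $\lambda^{2}\ba'\succeq\bb$. The vector $\ba'$ is
monotone, and the pair $\ba',\ba$ satisfies \eqref{logmaj}. So
$\ba'\succeq_{x}\bb$, which settles the range $t\leq x$. Part 2) of
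Lemma 2, with $A=\lambda a_{1}'$, $q=1/\lambda$ and
$\sigma\leq(1-1/\lambda)x$, gives
$$
\beta(x,\bb)\geq\beta(x,\ba')\geq
\beta(x,(\lambda a_{1}',a_{2}',\ldots,a_{n}'))\geq
\PP(\lambda^{2}a_{1}'\xi^{2}<x).
$$
By \eqref{S}, for $t\geq x$ we get
$\beta(t,\bb)\geq\PP(\lambda^{2}a_{1}'\xi^{2}<t)\geq
\beta(t,\lambda^{2}\ba')$, as required.

Now put $d_{1}=Ca_{1}'$ and $d_{i}=Ca_{i}/(1+\lambda\tau a_{i})$ for
$i\geq2$. If $\tau=0$, then $\bd=C\ba$. If $\tau>0$, then
$\sum_{i\geq2}a_{i}'=\delta x$, and for the pair $C\ba,\bd$ we have
$f=\lambda\tau/C$. Since $\tau a_{i}'<1$ for $i\geq2$, concavity of the
logarithm gives
$$
\sum_{i=1}^{n}\ln\frac{Ca_{i}}{d_{i}}=
\sum_{i\geq2}\ln\left(1+(\lambda-1)\tau a_{i}'\right)\geq
\tau\delta x\ln\lambda\geq xf.
$$
So the passage from $C\ba$ to $\bd$ satisfies \eqref{vol}. In both cases
$\bd\geq C\lambda^{-3}(\lambda^{2}\ba')$. As
$C\lambda^{-3}>\Lambda_{r}^{\infty}(n)$, a sequence of $r$-steps leads
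from $\bd$ to $\bb$. $\quad\blacktriangle$

T h e o r e m \,1. 1) {\it For $n\geq2$ we have
$\Lambda_{2}^{\infty}(n)=M_{n}$. As $n\to\infty$, both
$\Lambda_{2}^{\infty}(n)$ and $\Lambda_{2}(n)$ equal
$(1+o(1))n/\ln n$.}

2) {\it Let $1\leq C<M_{n}$ and $\theta>0$. There are $n$-vectors
$\ba\succeq\bb$ with the following property. If
$\theta\sum b_{i}\leq x\leq\infty$, then $\bb$ is not the end of a
$(2,x)$-chain starting at $C\ba$, nor a limit of such ends.}

P r o o f. We begin with part 2). Choose $k$ and $\mu$ with
$C^{k}<\mu<M(n,k)$; then $1<k<n$. Take the vectors $\ba\succeq\bb$ from
\eqref{ex}, with $B$ so large that $A\geq1$ and $\theta B\geq nC$. Then
$x\geq nC$. Introduce the continuous function
$$
\Phi(\bc)=\max_{|J|\geq k}\ \sum_{i\in J}\ln\frac{c_{i}}{C},
$$
where $J$ runs over subsets of $\{1,\ldots,n\}$. We have
$$
\Phi(C\ba)=\ln A<k\ln(B/C)\leq\Phi(\bb).
$$
So it suffices to check that $\Phi(\bc)\geq\Phi(\bd)$ for every passage
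from $\bc$ to $\bd$ in a $(2,x)$-chain. Let $J$ be a maximizing set for
$\bd$.

A $2$-step satisfies \eqref{two}, by Proposition 1 with $n=2$. Hence
some set $J'$ with $|J'|=|J|$ has
$\prod_{J'}c_{i}\geq\prod_{J}d_{i}$, and the claim follows.

If the passage satisfies \eqref{vol}, use the set
$J\cup\{i:c_{i}>C\}$ for $\bc$. Since $1/d_{i}\leq1/c_{i}+f$, we get
$$
\Phi(\bc)-\Phi(\bd)\geq\sum_{i=1}^{n}\ln\frac{c_{i}}{d_{i}}-
\sum_{i\notin J}\ln\frac{\min\{c_{i},C\}}{d_{i}}\geq
xf-n\ln(1+Cf)\geq0.
$$
This proves part 2), and with it $\Lambda_{2}^{\infty}(n)\geq M_{n}$.

If $\ba\succeq\bb$ are monotone, then by Proposition 1 the pair
$M_{n}\ba,\bb$ satisfies \eqref{logmaj}. Hence
$\Lambda_{2}^{\infty}(n)\leq M_{n}$. The asymptotic formulas follow from
Lemmas 1 and 3, if we let first $n\to\infty$ and then $\lambda\to1$.
$\quad\blacktriangle$

{\it Remark} 2. By part 2), the loss $M_{n}$ already occurs when $x$ is
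an arbitrarily small fraction of $\sum b_{i}$. This is inside the range
for which the results of \cite{Bur} were designed.

\medskip
{\bf 4. Steps with three components}. The step \eqref{three} moves
weight from a small component to a larger one at a fixed rate of
exchange. This suggests looking for an intermediate vector whose tail
sums are controlled by $\ba$ and whose products dominate those of $\bb$.

The dyadic argument below is in the spirit of the $K$-divisibility
technique of interpolation theory \cite{BK}. An ordering of
determinants, as in the next lemma, is used in \cite{SWTF} to obtain
approximate majorization of the ordinary kind.

L e m m a \,4. {\it Let $\ba,\bb$ be monotone, and let
$W_{\ba}(s)\geq W_{\bb}(s)$ for all $s>0$. Then there is a monotone
vector $\bc$ such that
\begin{equation}\label{feas}
\prod_{i\leq k}c_{i}\geq\prod_{i\leq k}b_{i},\qquad
\sum_{i\geq k}c_{i}\leq50\sum_{i\geq k}a_{i},\qquad k=1,\ldots,n,
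\end{equation}
and $c_{i}\leq\max\{50a_{i},b_{1}\}$ for all $i$.}

P r o o f. {\it Duality}. Suppose that \eqref{feas} has no positive
solution. If finitely many concave functions on a convex set are nowhere
all positive, then some nontrivial nonnegative combination of them is
nowhere positive \cite[Theorem 21.1]{Roc}. Apply this to the functions
$\sum_{i\leq k}\ln(c_{i}/b_{i})$ and $\sum_{i\geq k}(50a_{i}-c_{i})$. We
obtain numbers $g_{1}\geq\ldots\geq g_{n}\geq0$ and
$0\leq h_{1}\leq\ldots\leq h_{n}$, not all zero, such that
$$
\sum_{i=1}^{n}\left[g_{i}\ln(c_{i}/b_{i})+h_{i}(50a_{i}-c_{i})\right]
\leq0\qquad\mbox{for all positive }\bc.
$$
Letting $\bc\to0$ excludes $g_{1}=0$. Letting $c_{1}\to\infty$ then
excludes $h_{1}=0$. Maximization over $\bc$ gives, with $0\ln0=0$,
\begin{equation}\label{dual}
\sum_{i=1}^{n}\left[50h_{i}a_{i}-g_{i}+
g_{i}\ln\frac{g_{i}}{h_{i}b_{i}}\right]\leq0.
\end{equation}

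Put $g_{n+1}=0$. Let $H(y)=h_{i}$ for $g_{i+1}<y\leq g_{i}$, and
$H(y)=0$ for $y>g_{1}$. The function $H$ is nonincreasing. It is at
least $h_{i}$ on $(0,g_{i}]$ and at most $h_{i}$ on $(g_{i},\infty)$.
With $\ln^{+}=(\ln)_{+}$, define the increasing function
$$
\varphi(z)=\int_{0}^{\infty}\ln^{+}\frac{zH(y)}{y}\,dy.
$$
We have $\ln^{+}(uH/y)\leq\ln^{+}(uh_{i}/y)+\ln^{+}(H/h_{i})$. So for
$u,v>0$,
$$
\varphi(u)\leq h_{i}u+\int_{0}^{g_{i}}\ln\frac{H(y)}{h_{i}}\,dy,\qquad
\varphi(v)\geq\int_{0}^{g_{i}}\ln\frac{vH(y)}{y}\,dy.
$$
Subtraction gives
$\varphi(u)-\varphi(v)\leq h_{i}u-g_{i}+g_{i}\ln(g_{i}/(h_{i}v))$.
Since $\sum h_{i}a_{i}>0$, it now follows from \eqref{dual} that
\begin{equation}\label{contra}
\sum_{i=1}^{n}\varphi(49a_{i})<\sum_{i=1}^{n}\varphi(b_{i}).
\end{equation}

{\it Approximation of $\varphi$}. Split $(0,g_{1}]$ into the nonempty
intervals $J_{l}=\{y:2^{l}\leq H(y)<2^{l+1}\}$, $l\in\mathbb{Z}$. Let
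$y_{l}$ be the right end of $J_{l}$. Put $S(y)=2^{l}/y_{l}$ on $J_{l}$,
and $S(y)=0$ for $y>g_{1}$. Then
\begin{equation}\label{SH}
S(y)\leq\frac{H(y)}{y},\qquad
\int_{y}^{\infty}S(t)\,dt\leq\sum_{l:\,2^{l}\leq H(y)}2^{l}\leq2H(y).
\end{equation}
We claim that the function $\psi(z)=\int_{0}^{\infty}\ln(1+zS(y))\,dy$
satisfies
\begin{equation}\label{sand}
\varphi(z)\leq\psi(2ez),\qquad\psi(z)\leq\varphi(9z).
\end{equation}

For the first inequality put $w=2^{l+1}z/y_{l}$. On $J_{l}$ the
integrand of $\varphi(z)$ is at most $\ln^{+}(wy_{l}/y)$. This function
is nonincreasing, so its mean over $J_{l}$ is at most its mean over
$(0,y_{l}]$. The latter equals $w$ if $w\leq1$ and $1+\ln w$ if $w>1$.
In both cases it is at most $\ln(1+ew)$, which is the integrand of
$\psi(2ez)$ on $J_{l}$.

For the second inequality put $R(y)=9zH(y)/y$ and
$Y=\sup\{y:R(y)\geq2\}$. For $y<Y$, \eqref{SH} gives
$1+zS\leq1+R/9\leq11R/18$. For $y>Y$ it gives
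$z\int_{y}^{\infty}S\leq2zH(y)<4y/9$. Letting $y\downarrow Y$, we get
$$
\psi(z)\leq\varphi(9z)-Y\ln\frac{18}{11}+\frac{4Y}{9}\leq\varphi(9z).
$$

The assumption $W_{\ba}\geq W_{\bb}$ and \eqref{sand} now yield
$$
\sum\varphi(b_{i})\leq\sum\psi(2eb_{i})\leq\sum\psi(2ea_{i})\leq
\sum\varphi(18ea_{i}).
$$
As $18e<49$, this contradicts \eqref{contra}. So \eqref{feas} has a
positive solution.

{\it Choice of a solution}. The positive solutions of \eqref{feas} form
a compact set. Take one that minimizes $\sum c_{i}^{2}$. Nonincreasing
rearrangement preserves \eqref{feas}, so we may take it monotone.

Suppose that $c_{i}>\max\{50a_{i},b_{1}\}$ for some $i$, and take the
largest such $i$. The product inequality in \eqref{feas} is strict for
$k=i$. If $i=n$, we may decrease $c_{n}$ slightly. If $i<n$, then
$c_{i}>c_{i+1}$, and the sum inequality is strict for $k=i+1$, because
it holds for $k=i$ and $c_{i}>50a_{i}$. So we may move a small amount
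from $c_{i}$ to $c_{i+1}$, which increases $c_{i}c_{i+1}$. In both cases
\eqref{feas} is preserved and $\sum c_{i}^{2}$ decreases, a
contradiction. $\quad\blacktriangle$

T h e o r e m \,2. {\it Let $\max a_{i}\geq\max b_{i}$ and
$W_{\ba}(s)\geq W_{\bb}(s)$ for all $s>0$. Then finitely many steps of
types \eqref{two} and \eqref{three} lead from $100\ba$ to $\bb$.
Consequently, for every $n$,}
$$
\Lambda_{3}^{\infty}(n)\leq100,\qquad\Lambda_{3}(n)\leq240.
$$

P r o o f. We may assume that $\ba,\bb$ are monotone. Take $\bc$ from
Lemma 4. Call an index $i$ a receiver if $c_{i}>50a_{i}$, and a donor if
$c_{i}<50a_{i}$. A receiver has $c_{i}\leq b_{1}\leq a_{1}$, so it
differs from $1$.

Serve the receivers in decreasing order of their indices. By the sum
inequalities in \eqref{feas}, we find amounts $z_{ij}\geq0$, for
receivers $i$ and donors $j>i$, such that
$$
\sum_{j}z_{ij}=c_{i}-50a_{i},\qquad\sum_{i}z_{ij}\leq50a_{j}-c_{j}.
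$$
Start from $100\ba$. For each pair with $z_{ij}>0$ in turn, add $z_{ij}$
to the $i$th component and subtract $2z_{ij}$ from the $j$th.

During this process the component of a receiver $i$ stays between
$100a_{i}$ and $50a_{i}+c_{i}\leq2a_{1}$. The component of a donor $j$
stays between $2c_{j}$ and $100a_{j}$, and $a_{j}\leq a_{i}$ for $j>i$.
The first component $A=100a_{1}$ never changes. So every change is of
type \eqref{three}. The final vector is at least $\bc$. Decrease it to
$\bc$, and pass from $\bc$ to $\bb$ by \eqref{logmaj}.

If $\ba\succeq\bb$, then the assumptions of the theorem hold, by
\eqref{max} and the formula
\begin{equation}\label{lap}
\frac{s}{2}\int_{0}^{\infty}e^{-st/2}\beta(t,\ba)\,dt=W_{\ba}(s)^{-1/2}.
\end{equation}
Hence $\Lambda_{3}^{\infty}(n)\leq100$. Lemma 3 with $\lambda=4/3$ gives
$\Lambda_{3}(n)\leq(64/27)\max\{100,63\}<240$. $\quad\blacktriangle$

\medskip
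{\bf 5. Examples}. 1. By \eqref{three}, $(25,4,4)\succeq(25,5,2)$. Here
\eqref{logmaj} fails for $k=2$. Without the common component the
relation is false, by \eqref{max}. A numerical instance of the same
effect for exponential variables was noted by Yu \cite[Remark 1]{Yu17}.

2. This example shows that no fixed number of components removes the
loss altogether. Let $\bu=(10,2,2)$ and $\bv=(6,6,1)$. Then
\begin{equation}\label{touch}
W_{\bu}(s)-W_{\bv}(s)=s(1-2s)^{2}.
\end{equation}
Denote by $\bu^{(m)}$ the vector made of $m$ copies of $\bu$. We claim
that for every $\lambda>1$ and all sufficiently large $m$,
\begin{equation}\label{rep}
\lambda\bu^{(m)}\succeq\bv^{(m)}.
\end{equation}
Large deviations were used for such statements by Aubrun and Nechita
\cite{AN}. Our variables are unbounded, so we give the argument.

For $t\leq m/5$ the required inequality follows from \eqref{vol},
applied to $\bu^{(m)},\bv^{(m)}$. For
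$t\geq65m\lambda/(\lambda-1)$, part 2) of Lemma 2 with $A=10$ and
$q=3/5$ gives
$$
\beta(t,\bv^{(m)})\geq\beta(t,(10,\bv^{(m)}))\geq
\PP(10\xi^{2}<t-65m)\geq\PP(10\lambda\xi^{2}<t)\geq
\beta(t,\lambda\bu^{(m)}).
$$

In the remaining range $y=t/m$ lies in a fixed compact subset of
$(0,\infty)$. Let $I_{\bu}^{-}(y)$ and $I_{\bu}^{+}(y)$ be the suprema
of $[\ln W_{\bu}(s)-sy]/2$ over $s\geq0$ and over $-1/u_{1}<s\leq0$,
respectively. By Cram\'er's theorem,
$$
-m^{-1}\ln\beta(my,\bu^{(m)})\to I_{\bu}^{-}(y),\qquad
-m^{-1}\ln[1-\beta(my,\bu^{(m)})]\to I_{\bu}^{+}(y),
$$
and likewise for $\bv$. The convergence is locally uniform, since the
functions are monotone and the limits are continuous. From \eqref{touch}
we get $I_{\bu}^{-}\geq I_{\bv}^{-}$ and $I_{\bu}^{+}\leq I_{\bv}^{+}$.
The function $I_{\bu}^{-}$ strictly decreases up to the mean $14$, and
$I_{\bv}^{+}$ strictly increases beyond the mean $13$. Hence
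$$
I_{\bu}^{-}(y/\lambda)>I_{\bv}^{-}(y),\quad y\leq13.5;\qquad
I_{\bu}^{+}(y/\lambda)<I_{\bv}^{+}(y),\quad y\geq13.5.
$$
This proves \eqref{rep}. The double zero in \eqref{touch} now yields a
lower bound for all $r$-steps.

P r o p o s i t i o n \,2. {\it There is an absolute constant $c_{0}>0$
such that $\sup_{n}\Lambda_{r}^{\infty}(n)\geq1+c_{0}/r$ for all
$r\geq3$.}

P r o o f. Let $\bc\succeq\bd$ have dimension at most $r$, and put
$\Delta=\frac12\ln(W_{\bc}/W_{\bd})$. We show that either
$\Delta\equiv0$, or $s^{-r}\Delta(s)$ is positive and log-convex on
$(0,\infty)$. By \eqref{lap},
$$
\frac{e^{\Delta(s)}-1}{sW_{\bc}(s)^{1/2}}=
\frac12\int_{0}^{\infty}e^{-st/2}[\beta(t,\bd)-\beta(t,\bc)]\,dt.
$$
The right side is the Laplace transform of a nonnegative function.
Unless it vanishes identically, it is positive and log-convex. The
second derivative of $-\ln(sW_{\bc}^{1/2})$ is at most $(1+r/2)/s^{2}$.
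Therefore
$$
\Delta''-\frac{\Delta'^{2}}{e^{\Delta}-1}=
(1-e^{-\Delta})\left[\ln(e^{\Delta}-1)\right]''\geq
-\frac{(1+r/2)\Delta}{s^{2}}.
$$
The function $z\mapsto\Delta(e^{z})$ is nonnegative on $\mathbb{R}$, and
its second derivative is at most $r/8$. By Taylor's formula this implies
$s^{2}\Delta'^{2}\leq r\Delta/4$. Using also
$1/\Delta\leq1/(e^{\Delta}-1)+1/2$, we obtain
$$
s^{2}(\ln\Delta)''\geq-(1+r/2)-r/8\geq-r,
$$
which is the required log-convexity.

Now let $K>\sup_{n}\Lambda_{r}^{\infty}(n)$. By \eqref{rep} with
$\lambda$ close to $1$, a sequence of $r$-steps leads from $K\bu^{(m)}$
to $\bv^{(m)}$ for some $m$. The functions $\Delta$ of these steps add
up to $mG_{K}/2$, where
$$
G_{K}(s)=\ln\left[W_{\bu}(Ks)/W_{\bv}(s)\right].
$$
A sum of log-convex functions is log-convex, so $s^{-r}G_{K}(s)$ is
log-convex. At the points $s_{j}=(1+j/\sqrt{r})/2$, $j=0,1,2$, this
gives
$$
G_{K}(s_{1})^{2}\leq\left(\frac{s_{1}^{2}}{s_{0}s_{2}}\right)^{r}
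G_{K}(s_{0})G_{K}(s_{2})\leq e\,G_{K}(s_{0})G_{K}(s_{2}).
$$
We have $G_{1}\leq G_{K}\leq G_{1}+3\ln K$. By \eqref{touch},
$G_{1}(s_{0})=0$, $G_{1}(s_{1})\geq\kappa_{1}/r$ and
$G_{1}(s_{2})\leq\kappa_{2}/r$, with absolute constants
$\kappa_{1},\kappa_{2}>0$. So $L=3r\ln K$ satisfies
$\kappa_{1}^{2}\leq eL(\kappa_{2}+L)$. Hence $L$ is bounded below by a
positive absolute constant. $\quad\blacktriangle$

{\it Remark} 3. The constants $100$ and $240$ have not been optimized.
We do not know whether $\sup_{n}\Lambda_{r}^{\infty}(n)$ tends to $1$ as
$r\to\infty$.

\renewcommand{\refname}{\centerline{\large\rm REFERENCES}}
\end{document}
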